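# Differentially Private Discernibility Beyond 1 − 1/e: Construction and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy histograms are useful only in low dimension, so their private release often starts with feature selection. Vinterbo formalized this step as $k$-discernibility: choose $k$ of $m$ attributes that separate as many differently labelled pairs of records as possible. He gave an $\epsilon$-differentially private algorithm with approximation factor $1-1/e$ and additive error $O(k^2\log m/\epsilon)$. Later work on private submodular maximization reduced the additive error, but not the multiplicative loss.

We show that the factor can be raised to as much as $1-1/e^2\approx0.865$. The only obstruction is a large group of records that the optimal attributes cannot tell apart. We determine the best factor attainable in polynomial time as a function of the size of this group and of the optimal value. We reach it, up to any fixed relative loss, with pure $\epsilon$-differential privacy and additive error $O(k\log(em/k)/\epsilon)$. Exceeding the factor is NP-hard even without privacy, and the additive error is optimal up to a constant when $m\ge256k$.

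## 1 Introduction

A differentially private histogram lets many analyses share a single release of sensitive data. Since its size grows exponentially with the number of attributes, the data must first be projected onto a few of them, and that choice must also be private. Vinterbo [16] proposed choosing $k$ attributes that discern the most pairs of records with different labels. His Theorem 1 shows that a randomized greedy algorithm, PrivateKD, achieves
$$(1-1/e)\,\mathrm{OPT}-O(k^2\log m/\epsilon)$$
with $\epsilon$-differential privacy, where $m$ is the number of attributes.

Stronger additive bounds follow from work on sums of bounded monotone submodular functions. Ghazi et al. [10] obtain pure $\epsilon$-differential privacy and, with probability $1-\beta$, value
$$(1-1/e-\eta)\,\mathrm{OPT}-O\!\left(\frac{k\log(m/\beta)}{\eta\epsilon}\right).\tag{1}$$
This carries over to discernibility by treating each pair as an individual and applying group privacy. For such sums in general, improving the factor $1-1/e$ is NP-hard [8].

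Discernibility has more structure, because the objects being covered are pairs. An attribute that sets either member of a pair apart discerns the pair, so most pairs offer two chances of being covered. In what follows we *a.* prove that, after a few attributes are set aside, the number of pairs with only one chance is controlled by the largest class of indiscernible records, *b.* use this in a private algorithm whose factor ranges from $1-1/e$ up to $1-1/e^2$, with additive error no larger than in (1), and *c.* prove matching lower bounds for the factor and the additive error. We also show that PrivateKD does not attain the new guarantee.

As an example, suppose some $k$ attributes determine the label. With six equally frequent labels the factor improves from $0.632$ to $0.787$. With two equally frequent labels it improves to $0.855$, provided no combination of values of those attributes is shared by more than 1% of the records.

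**Other Related Work.** The private greedy algorithm is due to Gupta et al. [11], who also give an $(\epsilon,\delta)$-private analysis and the packing argument that we adapt in Theorem 3. Mitrovic et al. [14] treat general low-sensitivity objectives, and Chaturvedi et al. [3] give a private continuous greedy algorithm.

Our privacy proof uses the observation of Ghazi et al. [10] that subsampling turns a one-sided likelihood bound into differential privacy. The linear dependence on $k$ comes from their idea. Our concave relaxation and its rounding come from mechanism design [5,6]. We optimize it by a variant of the Frank–Wolfe method [9], which Talwar et al. [15] combined with the exponential mechanism.

Pair structure has been used before in the non-private problem of finding a smallest set of tests that separates all items [2,4]. The closest precedent for our Lemma 1 is in Cui's analysis [4], which uses the fact that such a set of binary tests separates only $O(n\log n)$ pairs of $n$ items exactly once. We must allow unseparated records, labels and arbitrary codomains, and we need the exact leading term. Bazgan et al. [1] study a different objective, the number of classes induced by $k$ tests.

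## 2 Methods

A data set consists of a set $X$ of $n\ge2$ records. Each record has a value for each attribute in a set $A$ of size $m$, and a label $f$. Different records may have identical values. The set $A$ and the numbers $n$ and $k\le m$ are public. Throughout, $0<\epsilon\le1$ and $\log$ is the natural logarithm.

**Definition 1** ([7]). *A randomized algorithm is $\epsilon$-differentially private if replacing one record changes the probability of any set of outputs by a factor of at most $e^\epsilon$.*

For $S\subseteq A$, let $\pi(S)$ be the set of ordered pairs of records that differ on some attribute in $S$. We say that $S$ *discerns* these pairs. Define $\pi(f)$ in the same way. As in [16], let
$$F(S)=\frac{|\pi(S)\cap\pi(f)|}{n},\qquad \mathrm{OPT}=\max_{|S|=k}F(S).$$

Replacing a record changes $F(S)$ by at most 2. We use the exponential mechanism [13] in the following form. Choosing among $J$ given sets with probability proportional to $\exp(\epsilon F(S)/8)$ is $\epsilon/2$-differentially private. Except with probability $\beta$, the chosen set is within $(8/\epsilon)\log(J/\beta)$ of the best.

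All proofs are in Appendix A.

### 2.1 Fragile Pairs

A set $Q\subseteq A$ partitions $X$ into *classes* of records that agree on $Q$. Let $b(Q)$ be the fraction of records in the largest class. Note that $F(Q)/n\le1-b(Q)^2$. Define
$$\psi(v,b)=(1-e^{-2})\,v-(e^{-1}-e^{-2})\min\{v,\;2b(1-b)\},$$
$$\Psi(Q)=n\,\psi\big(F(Q)/n,\;b(Q)\big),\qquad \Psi^*=\max_{|Q|=k}\Psi(Q).$$
We always have $\Psi(Q)\ge(1-1/e)F(Q)$, and the inequality is strict when $F(Q)/n>2b(Q)(1-b(Q))$. The quantity $\Psi^*$ will replace $(1-1/e)\mathrm{OPT}$.

Given $T\subseteq Q$, call a pair in $\pi(Q)\cap\pi(f)$ *fragile* if exactly one attribute of $Q$ discerns it and that attribute is not in $T$.

**Lemma 1.** *Let $Q\subseteq A$, $b=b(Q)$ and $0<\sigma\le1/4$. There is a set $T\subseteq Q$ with $|T|\le2/\sigma$ for which the number of fragile pairs is at most*
$$2b(1-b)n^2+8\sigma nF(Q).$$

Let $\mathcal P$ be the set of unordered pairs of distinct records. For $u\in\mathcal P$, let $A_u$ be the set of attributes discerning $u$ if its two labels differ, and let $A_u=\emptyset$ otherwise. Write $\phi(y)=1-e^{-y}$. For a probability distribution $p$ on $A$, define
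$$G(p)=\frac2n\sum_{u\in\mathcal P}\phi\big(k\,p(A_u)\big).$$
This is a concave lower bound on the expected value of $F$ on $k$ independent draws from $p$.

**Proposition 1.** *Let $|Q|=k$. The uniform distribution $p$ on $Q$ has $G(p)\ge(1-1/e)F(Q)$. There is also a distribution $p$ with $\max_ap(a)\le2/k$ and*
$$G(p)\ge(1-5/\sqrt k)\,\Psi(Q).$$

### 2.2 Differentially Private Discernibility by Relaxation

Algorithm 1 samples a set $\mathcal P'$ of pairs and builds a distribution on $A$ in small increments. For a nonnegative vector $w$ indexed by $A$ and for $\tau>0$, it uses the score
$$\Gamma_\tau(w)=\tau\sum_{u\in\mathcal P'}\phi\big(k\,w(A_u)/\tau\big),\qquad w(A_u)=\sum_{a\in A_u}w(a).$$
We write $\mathbf 1_a$ for the unit vector of attribute $a$. The sets $Q$ and $T$ and the value $b(Q)$ appear only in the analysis.

**Algorithm 1.** RelaxedKD$(k,\epsilon,\eta,\beta)$

1. Set $\rho=\tanh(\epsilon/4n)$, $R=\lceil2k/\eta\rceil$ and $J=\lceil2\log(1/\beta)/\eta\rceil$. Let $\tau_t=(t/R)^2$ and $\omega_t=\tau_t-\tau_{t-1}$.
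2. Put each pair of $\mathcal P$ into $\mathcal P'$ independently with probability $\rho$. Set $w_0=0$.
3. For $t=1,\dots,R$, pick $a_t=a\in A$ with probability proportional to $2^{\Gamma_{\tau_t}(w_{t-1}+\omega_t\mathbf 1_a)}$, and set $w_t=w_{t-1}+\omega_t\mathbf 1_{a_t}$.
4. For $j=1,\dots,J$, form $S_j$ from $k$ independent draws from the distribution $w_R$. Pad it to size $k$ by a fixed rule.
5. Return $S_j$ with probability proportional to $\exp(\epsilon F(S_j)/8)$.

Let $H=k\log(em/k)+\log(1/\beta)$.

**Theorem 1.** *Let $0<\eta\le1/5$ and $0<\beta<1$. RelaxedKD is $\epsilon$-differentially private. Except with probability $5\beta$, it returns a set $S$ of $k$ attributes with*
$$F(S)\ge(1-5\eta)\max\Big\{(1-1/e)\,\mathrm{OPT},\;(1-5/\sqrt k)\,\Psi^*\Big\}-O\!\left(\frac{H}{\eta\epsilon}\right).$$

**Corollary 1.** *For every fixed $\eta\in(0,1)$ there is a polynomial time $\epsilon$-differentially private algorithm that, for every $k$ and with probability at least $1-\beta$, returns $k$ attributes $S$ with*
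$$F(S)\ge(1-\eta)\,\Psi^*-O\!\left(\frac{k\log(em/k)+\log(1/\beta)}{\eta\epsilon}\right).$$

The hidden constants are absolute. The next statement turns $\Psi^*$ into explicit factors.

**Corollary 2.** *Let $v=\mathrm{OPT}/n>0$. Corollary 1 holds with $\Psi^*$ replaced by*
$$\big(1-e^{-2}-\lambda(e^{-1}-e^{-2})\big)\,\mathrm{OPT}$$
*for each of the following values of $\lambda$:*

*i. $\lambda=2b(Q)/v$, for any optimal $Q$;*

*ii. $\lambda=1/(2v)$, which beats $1-1/e$ whenever $v>1/2$;*

*iii. $\lambda=2\sqrt{1-v}/(1+\sqrt{1-v})$, if $v\ge3/4$;*

*iv. $\lambda=2/q$, if there are $q\ge2$ equally frequent labels and some $k$ attributes determine the label.*

We count real arithmetic operations at unit cost. The sample $\mathcal P'$ has expected size at most $\epsilon n/8$ and can be generated by geometric skips. Each round of step 3 takes time $O(m(1+|\mathcal P'|))$, and each $F(S_j)$ takes time $O(kn)$ by partition refinement [16]. For fixed $\eta$ and $\beta=1/\mathrm{poly}(m)$, RelaxedKD therefore runs in expected time $O(kmn)$, the same order as PrivateKD.

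The original guarantee, which has no loss $\eta$, can be kept as well. Run both PrivateKD and the algorithm of Corollary 1 at privacy level $\epsilon/4$, and choose between their outputs with the exponential mechanism.

### 2.3 Limits

The function $\psi$ is the threshold for efficient algorithms over the whole feasible range of $v$ and $b$.

**Theorem 2.** *Fix a rational $b\in(0,1)$, a value $0<v\le1-b^2$, and $\eta>0$. Even for binary attributes, it is NP-hard to distinguish between these cases:*

*i. some $Q$ of size $k$ has $b(Q)=b$ and $F(Q)\ge(v-\eta)n$;*

*ii. $\mathrm{OPT}\le(\psi(v,b)+\eta)n$.*

*The same holds with two labels for $v=1/2$ and $b=0$, if "$b(Q)=b$" is read as "$b(Q)\le\eta$".*

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm, private or not, can replace the factor $1-\eta$ in Corollary 1 by a constant above 1. The additive error does not help, since replicating all records scales $F$ and leaves $b(Q)$ unchanged.

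**Theorem 3.** *Let $m\ge256k$ and $n\ge2k$. For every $\epsilon$-differentially private algorithm returning $k$ attributes $S$, there is a data set with*
$$\mathrm{OPT}=\Omega\big(\min\{n,\;k\log(m/k)/\epsilon\}\big)$$
*on which $F(S)\le\mathrm{OPT}/2$ with probability more than $1/2$.*

For $\eta\le1/10$ we have $(1-\eta)\Psi^*\ge0.56\,\mathrm{OPT}$. So for fixed $\eta\le1/10$ and $\beta\le1/2$, the additive term in Corollary 1 has optimal order when $m\ge256k$, up to the trivial bound $n$.

Finally, a sharper analysis of the greedy algorithm would not give Corollary 1. Recall that PrivateKD adds $k$ attributes one at a time, choosing each new $a$ with probability proportional to $\exp(\epsilon'(F(S\cup\{a\})-F(S)))$.

**Proposition 2.** *Fix $\epsilon'>0$ and a sufficiently large $k$. There are data sets with $m=2k$, $n\to\infty$ and $\Psi^*=\Omega(n)$ on which PrivateKD returns a set with $F(S)\le0.98\,\Psi^*$ with probability tending to 1.*

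## 3 Discussion

We determined how well $k$-discernibility can be approximated in terms of the optimal value and the largest class of indiscernible records. Pure differential privacy does not lower this threshold, and its additive cost is of order $k\log(em/k)/\epsilon$. The worst case over all data sets remains $1-1/e$, as Theorem 2 requires. That case arises only when every optimal projection leaves a class whose share of the records is at least $\mathrm{OPT}/2n$.

The results have three limitations. For $k<100/\eta^2$, Corollary 1 enumerates all sets of $k$ attributes, so its running time is polynomial only for fixed $\eta$. We do not show that the dependence of the additive error on $\eta$ is optimal. The hard instances with $v>2b(1-b)>0$ use more than two labels, so a better factor may be possible there for binary classification. We have not evaluated the algorithm experimentally.

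## A Proofs

We write $z_+=\max\{z,0\}$.

**Proof of Lemma 1.** Call the classes of $T$ *cells*. For a cell $C$ and $a\in Q$, fix a most frequent value of $a$ in $C$. Let $C_a$ be the set of records of $C$ with any other value. We say that these records *deviate* at $a$.

Start with $T=\emptyset$. While $|C_a|>\sigma n$ for some cell $C$ and some $a\in Q$, add $a$ to $T$. To count the additions, let $h=\sigma n/2$ and consider $\sum_C(|C|-h)_+$. This sum lies in $[0,n]$, and splitting a cell never increases it. Each addition lowers it by at least $h$:

- If $|C\setminus C_a|\ge h$, then splitting $C$ into $C_a$ and $C\setminus C_a$ already lowers it by $h$.
- Otherwise every part into which $a$ splits $C$ has fewer than $h$ records. The contribution of $C$ then falls from more than $h$ to 0.

Hence $|T|\le n/h=2/\sigma$, and at the end $|C_a|\le\sigma n$ for all $C$ and $a$.

Call a record *central* if it deviates nowhere. The set $Z_C$ of central records in $C$ is either empty or a class of $Q$. A fragile pair lies within one cell, and at most one of its members is central.

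*Pairs with one central member.* Let $zn=\max_C|Z_C|$. The number of these pairs is at most
$$\sum_C2|Z_C|\,(|C|-|Z_C|)\le2z(1-z)n^2.$$
Either $z=b$, or $z<b$ and $z+b\le1$, because distinct classes are disjoint. In both cases $b(1-b)-z(1-z)=(b-z)(1-b-z)\ge0$. So there are at most $2b(1-b)n^2$ such pairs.

*Pairs with no central member.* Let $W$ be this symmetric set of fragile pairs. We claim that each record has at most $2\sigma n$ partners in $W$. Let $x\in C$ be non-central.

- Suppose $x$ deviates at two attributes $a$ and $a'$. Every partner agrees with $x$ on at least one of them, and so lies in $C_a\cup C_{a'}$.
- Suppose $x$ deviates only at $a$. A partner that agrees with $x$ at $a$ lies in $C_a$. A partner that differs from $x$ at $a$ agrees with $x$ on the rest of $Q$. Being non-central, it too lies in $C_a$.

This proves the claim.

Let $d(x)$ be the number of $x'$ with $(x,x')\in\pi(Q)\cap\pi(f)$, so that $\sum_xd(x)=nF(Q)$. Take $(x,y)\in W$. The $Q$-classes of $x$ and $y$ each lie in some $C_a$, so together they contain at most $2\sigma n\le n/2$ records. Every other record is discerned from both $x$ and $y$. Since $f(x)\ne f(y)$, its label differs from at least one of theirs. Thus $d(x)+d(y)\ge n/2$, and
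$$\frac n2|W|\le\sum_{(x,y)\in W}\big(d(x)+d(y)\big)\le4\sigma n\sum_xd(x)=4\sigma n^2F(Q).$$
Hence $|W|\le8\sigma nF(Q)$. □

**Proof of Proposition 1.** Under the uniform distribution, each pair counted by $F(Q)$ has $kp(A_u)\ge1$. This gives the first statement, and also the second when $k\le25$.

For $k>25$, apply Lemma 1 with $\sigma=1/\sqrt k$. Give weight 2 to each attribute of $T$ and weight 1 to each attribute of $Q\setminus T$, and normalize to obtain $p$. Then $p(a)\le2/k$. Let $c=k/(k+|T|)\ge1-2\sigma$. A fragile pair has $kp(A_u)=c$, and every other pair counted by $F(Q)$ has $kp(A_u)\ge2c$.

Let $nL$ be the number of fragile pairs and let $b=b(Q)$. By Lemma 1 and the trivial bound $L\le F(Q)$,
$$L\le\min\{F(Q),\,2b(1-b)n\}+8\sigma F(Q).$$
Concavity gives $\phi(cy)\ge c\phi(y)$, so
$$G(p)\ge c\big[\phi(2)F(Q)-(\phi(2)-\phi(1))L\big]\ge c\big[\Psi(Q)-8\sigma(e^{-1}-e^{-2})F(Q)\big].$$
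Now $8(e^{-1}-e^{-2})F(Q)=(8/e)(1-1/e)F(Q)\le3\Psi(Q)$. Therefore $G(p)\ge(1-2\sigma)(1-3\sigma)\Psi(Q)\ge(1-5\sigma)\Psi(Q)$. □

**Proof of Theorem 1.** Round $t$ picks $a$ with probability proportional to $2^{s_t(a)}$, where
$$s_t(a)=\Gamma_{\tau_t}(w_{t-1}+\omega_t\mathbf 1_a)-\Gamma_{\tau_t}(w_{t-1})=\sum_{u\in\mathcal P'}s_{t,u}(a).$$
Here $s_{t,u}(a)=0$ if $a\notin A_u$, and otherwise
$$s_{t,u}(a)=\int_{w_{t-1}(A_u)}^{w_{t-1}(A_u)+\omega_t}k\,e^{-kz/\tau_t}\,dz.\tag{2}$$

*Privacy.* Fix a sequence $(a_1,\dots,a_R)$. It determines all the $w_t$. For a given pair $u$, the intervals in (2) for the rounds with $a_t\in A_u$ do not overlap. Since $\tau_t\le1$,
$$\sum_ts_{t,u}(a_t)\le\int_0^\infty ke^{-kz}\,dz=1.$$
Given $\mathcal P'$, the sequence has probability $\prod_t\big(2^{s_t(a_t)}/\sum_a2^{s_t(a)}\big)$. Adding a pair to $\mathcal P'$ at most doubles the product of the numerators and decreases no denominator. So it at most doubles the probability.

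Now consider two data sets that differ in record $x$. Condition on the sampled pairs that do not contain $x$. These have the same distribution and the same sets $A_u$ in both data sets. Let $P_0$ be the probability of the sequence when only these pairs are used. The number $Y$ of sampled pairs containing $x$ is binomial with parameters $n-1$ and $\rho$. For either data set, the conditional probability of the sequence therefore lies between
$$P(Y=0)\,P_0=(1-\rho)^{n-1}P_0\quad\text{and}\quad E[2^Y]\,P_0=(1+\rho)^{n-1}P_0.$$
Since $(1+\rho)/(1-\rho)=e^{\epsilon/2n}$, the sequence is $\epsilon/2$-differentially private. Step 4 does not use the data, and step 5 costs another $\epsilon/2$.

*Utility.* We may assume $\mathrm{OPT}>0$. Let $\Lambda$ be the maximum in the statement. By Proposition 1 there is a distribution $p$, depending only on the data, with $G(p)\ge\Lambda$ and $\max_ap(a)\le2/k$. We proceed in four steps.

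*1. The loss from random choices.* Let $\bar s_t=\sum_ap(a)s_t(a)$ and $r_t=\bar s_t-s_t(a_t)$. By Jensen's inequality,
$$\sum_a2^{s_t(a)}\ge\frac k2\sum_ap(a)2^{s_t(a)}\ge\frac k2\,2^{\bar s_t}.$$
Given $\mathcal P'$ and the earlier rounds, $2^{r_t}$ thus has expectation $m2^{\bar s_t}/\sum_a2^{s_t(a)}\le2m/k$. Apply Markov's inequality to $2^{\sum_tr_t}$ and use $R\le3k/\eta$. Except with probability $\beta$,
$$\sum_tr_t\le R\log_2(2m/k)+\log_2(1/\beta)\le5H/\eta.\tag{3}$$

*2. The progress in one round.* Fix $t$ and put
$$y_u=\frac{kw_{t-1}(A_u)}{\tau_t},\qquad y_u^*=kp(A_u),\qquad z_t=\frac{k\omega_t}{\tau_t},\qquad c_t=\frac{\phi(z_t)}{z_t}.$$
Then $c_t>0$ and $1-z_t/2\le c_t\le1$. The integral in (2) equals $c_tk\omega_t\phi'(y_u)$, so
$$\bar s_t=c_t\omega_t\sum_{u\in\mathcal P'}\phi'(y_u)\,y_u^*.\tag{4}$$
For $t\ge2$, the tangent to $\phi$ at $y$ gives $\tau_{t-1}\phi(\tau_ty/\tau_{t-1})\le\tau_{t-1}\phi(y)+\omega_ty\phi'(y)$. Hence
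$$\Gamma_{\tau_t}(w_{t-1})-\Gamma_{\tau_{t-1}}(w_{t-1})\ge\omega_t\sum_{u\in\mathcal P'}\big(\phi(y_u)-y_u\phi'(y_u)\big).\tag{5}$$
With the convention $\Gamma_0(0)=0$, both sides of (5) vanish for $t=1$. Each summand in (5) is nonnegative, so the inequality remains true when its right side is multiplied by $c_t$. Adding (4) and using $\phi(y)+\phi'(y)(y^*-y)\ge\phi(y^*)$ gives
$$\Gamma_{\tau_t}(w_t)-\Gamma_{\tau_{t-1}}(w_{t-1})\ge c_t\omega_t\Gamma_1(p)-r_t.$$
We have $\sum_t\omega_t=1$ and $\omega_t\le2t/R^2$. Therefore
$$\sum_t(1-c_t)\omega_t\le\sum_t\frac{k\omega_t^2}{2\tau_t}\le\frac{2k}R\le\eta.$$
Summing over the rounds and using (3),
$$\Gamma_1(w_R)\ge(1-\eta)\Gamma_1(p)-5H/\eta.\tag{6}$$

*3. From the sample to the data.* Let $\kappa=2/(\rho n)\le10/\epsilon$ and
$$\hat F(S)=\kappa\,|\{u\in\mathcal P':A_u\cap S\ne\emptyset\}|.$$
Then $E[\hat F(S)]=F(S)$ and $E[\kappa\Gamma_1(p)]=G(p)$.

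If $Y$ is a sum of independent $[0,1]$ variables with mean $\mu$, then $E[e^{\pm\eta Y}]\le e^{(\pm\eta+\eta^2)\mu}$. So each of the events $Y>(1+\eta)\mu+H/\eta$ and $Y<(1-\eta)\mu-H/\eta$ has probability at most $e^{-H}$. There are at most $(em/k)^k$ sets of size $k$. Except with probability $2\beta$, it follows that
$$\kappa\Gamma_1(p)\ge(1-\eta)G(p)-\frac{\kappa H}\eta,\qquad \hat F(S)\le(1+\eta)F(S)+\frac{\kappa H}\eta\quad\text{for all }|S|=k.\tag{7}$$

*4. Rounding.* Fix $\mathcal P'$ and $w_R$ satisfying (6) and (7). The set $S_j$ meets $A_u$ with probability at least $1-(1-w_R(A_u))^k\ge\phi(kw_R(A_u))$. Hence $E[\hat F(S_j)]\ge\kappa\Gamma_1(w_R)$, and
$$\bar F:=E[F(S_j)]\ge\frac{(1-\eta)^2G(p)-7\kappa H/\eta}{1+\eta}\ge(1-3\eta)\Lambda-\frac{70H}{\eta\epsilon}.$$
Markov's inequality for $\mathrm{OPT}-F(S_j)\ge0$ shows that $F(S_j)<\bar F-\eta\,\mathrm{OPT}$ with probability at most $1/(1+\eta)$. This happens for all $j$ with probability at most $(1+\eta)^{-J}\le\beta$.

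Except with probability $\beta$, step 5 loses at most a further $(8/\epsilon)\log(J/\beta)=O(H/(\eta\epsilon))$. Since $\mathrm{OPT}\le2\Lambda$, the stated bound follows. The failure probabilities add up to $5\beta$. □

**Proof of Corollary 1.** If $k\ge100/\eta^2$, run RelaxedKD with parameters $\eta/10$ and $\beta/5$. The coefficient of $\Psi^*$ is then at least $(1-\eta/2)^2\ge1-\eta$. Otherwise apply the exponential mechanism to all sets of size $k$, of which there are at most $m^{100/\eta^2}$. With probability at least $1-\beta$ this gives $F(S)\ge\mathrm{OPT}-8H/\epsilon\ge\Psi^*-8H/\epsilon$. □

**Proof of Corollary 2.** Let $Q$ be optimal and $b=b(Q)$. It suffices to show $2b(1-b)\le\lambda v$. Cases *i* and *ii* follow from $2b(1-b)\le\min\{2b,1/2\}$. For the other cases, note that $2b(1-b)$ is increasing on $[0,1/2]$. In case *iii*, $b\le\sqrt{1-v}\le1/2$. In case *iv*, $v=1-1/q$ and each class of $Q$ carries a single label, so $b\le1/q$. □

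**Proof of Theorem 2.** We use Feige's theorem [8], also restated in [12]. For every $\xi>0$, given a family of subsets of a set $U$ and a number $k$, it is NP-hard to distinguish the *yes* case, where some $k$ sets cover $U$, from the *no* case, where any $k$ sets cover at most $(1-1/e+\xi)|U|$ points. Take $\xi\le\min\{1/20,\eta/6,b/4\}$.

*Making the sets small.* If $k<\xi^{-2}$, the instance can be decided by enumeration. Otherwise, while some set contains more than $\xi|U|$ remaining points, remove those points. This uses at most $1/\xi\le\xi k$ sets. Let $U'$ be the remaining points.

In the no case, averaging over subfamilies of size $k$ shows that a family of at most $(1+\xi)k$ sets covers a fraction of $U$ no larger than
$$(1+\xi)(1-1/e+\xi)\le1-1/e+2\xi<3/4.$$
So if $|U'|<|U|/4$, we can answer yes. Otherwise restrict all sets to $U'$. Each now has at most $4\xi|U'|$ points. In the yes case $k$ sets cover $U'$. In the no case any $k$ sets leave at least a fraction $1/e-2\xi$ of $U'$ uncovered.

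*The data set.* Fix an integer $\ell\ge1/\xi$ with $b\ell$ an integer. The records are $U'\times\{1,\dots,\ell\}$, arranged in $\ell$ layers. Call $b\ell$ of the layers *silent* and the rest *active*. Each set $Y$ of the family gives a binary attribute, equal to 1 on $(x,j)$ exactly when $x\in Y$ and layer $j$ is active.

Labels depend only on the layer. Among the $\ell^2$ ordered pairs of layers, let $v_i$ be the fraction that have different labels and exactly $i$ active members. Put $g=2b(1-b)$, so that
$$\psi(v,b)=(1-e^{-1})\min\{v,g\}+(1-e^{-2})(v-g)_+.$$
We choose the labels so that
$$|v_1-\min\{v,g\}|+|v_2-(v-g)_+|\le2/\ell\le2\xi.\tag{8}$$

- If $v\le g$, start with label 1 everywhere and change silent layers to label 0 one at a time. Then $v_2=0$, while $v_1$ rises from 0 to $g$ in steps of at most $2/\ell$.
- If $v>g$, label the silent layers 0 and the active layers 1, and give active layers fresh labels one at a time. Then $v_1=g$, while $v_2$ rises from 0 to $(1-b)^2-(1-b)/\ell$ in steps of at most $2/\ell$. Here $v-g\le(1-b)^2$.

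In either case some stage satisfies (8).

*The no case.* Suppose the sets in $S$ leave a fraction $z$ of $U'$ uncovered. A discerned pair must contain an active record whose point is covered. Since $z\ge1/e-2\xi$,
$$F(S)/n\le v_1(1-z)+v_2(1-z^2)\le(1-e^{-1})v_1+(1-e^{-2})v_2+2\xi\le\psi(v,b)+4\xi.$$

*The yes case.* Let $Q$ be a cover. The silent records form one class of $Q$. In any other class, all the points lie in a single set of the cover. Thus the other classes have at most $4\xi n\le bn$ records each, and $b(Q)=b$. For the same reason, $Q$ discerns at least a fraction $1-4\xi$ of the pairs between any two active layers. Hence
$$F(Q)/n\ge v_1+(1-4\xi)v_2\ge v-6\xi.$$

For the last statement of the theorem, take $\xi\le\min\{1/20,\eta/6\}$ and use two active layers with different labels and no silent layer. Then $v_1=0$ and $v_2=1/2$, and the same estimates hold with $b(Q)\le4\xi$. □

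**Proof of Theorem 3.** Let $r=\lfloor\min\{n/(2k),\ \log(m/k)/(5\epsilon)\}\rfloor$, which is at least 1. Let $\mathcal D_0$ be the data set in which all attributes and labels are 0. For $|Q|=k$, obtain $\mathcal D_Q$ by replacing $rk$ records: for each $a\in Q$, insert $r$ records with label 1 whose only nonzero attribute is $a$. On $\mathcal D_Q$,
$$F(S)=2r(n-rk)\,|S\cap Q|/n,\qquad \mathrm{OPT}\ge rk.$$

Suppose that for every $Q$, the output on $\mathcal D_Q$ has $|S\cap Q|>k/2$ with probability at least $1/2$. Applying Definition 1 $rk$ times, the same event has probability at least $e^{-\epsilon rk}/2$ on $\mathcal D_0$. For fixed $S$ and uniformly random $Q$, its probability is at most $2^k(k/m)^{k/2}$. Averaging over $Q$ gives
$$\epsilon rk\ge\frac k2\log\frac m{4k}-\log2\ge\frac k2\log\frac m{16k}\ge\frac k4\log\frac mk.$$
This contradicts the choice of $r$. □

**Proof of Proposition 2.** Say that an attribute *isolates* a set of records if it gives each of them its own value and gives all other records one further common value.

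Let $N$ be a multiple of $(3k)^{k+1}$. Take $N$, $2N$ and $2N$ records with labels 0, 1 and 2, respectively. Put $\theta=1-5/(3k)$. Among the records with label 2, choose disjoint blocks $B_1,\dots,B_k$ with $|B_t|=4N\theta^{t-1}/k$. Their total size is $2.4N(1-\theta^k)$, which is less than $2N$ for large $k$. Let attribute $g_t$ isolate $B_t$.

Split the records with labels 1 and 2 into $k$ groups. Each group takes a $1/k$ share of the records with label 1, of each block, and of the remaining records with label 2. Let $Q$ consist of the $k$ attributes that isolate these groups. Then $b(Q)=1/5$, and $Q$ discerns all $8N^2$ unordered pairs with different labels. Hence
$$\tfrac n2\Psi^*\ge\tfrac n2\Psi(Q)=4(2-e^{-1}-e^{-2})N^2>5.98N^2.$$

Suppose $g_1,\dots,g_{t-1}$ have been chosen. Then $M=(2.4\,\theta^{t-1}-0.4)N>0$ records with label 2 are not yet isolated. The number of differently labelled unordered pairs newly discerned by an attribute of $Q$ is
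$$\frac{N(2N+M)}k+2NM\Big(\frac2k-\frac1{k^2}\Big)<\frac{N(2N+5M)}k=3N|B_t|.$$
For $j\ge t$, attribute $g_j$ newly discerns $3N|B_j|$ such pairs. So $g_t$ is the unique best choice, and for fixed $k$ its advantage in $F$ is proportional to $N$. As $N\to\infty$, PrivateKD therefore returns $S=\{g_1,\dots,g_k\}$ with probability tending to 1. For this set,
$$\tfrac n2F(S)=7.2(1-\theta^k)N^2.$$
Since $\theta^k\to e^{-5/3}$, this is less than $5.85N^2<0.98\cdot5.98N^2$ for large $k$. □
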